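# Errors-in-variables regression with irregular or vanishing regression errors

Claude

*Autonomous unpublished manuscript*

**Abstract** With a measurement error of smoothness $\alpha$, the wavelet estimator of Guo and Liu (2019) recovers a univariate $s$-Hölder regression function at a point at the rate $n^{-s/(2s+2\alpha+1)}$. We ask how far this rate can be improved when the law of the bounded regression error is known. We assume $\alpha>3/2$ and a bounded design density that is locally bounded away from zero. If the regression error vanishes or has an atom at an endpoint, and $(2\alpha+1)/4$ is not an integer, the minimax rate is $n^{-s/\kappa}$ with
$$\kappa=\max\{2\alpha+1,\ 2s+2q,\ 2s+2\alpha-1-2q\},\qquad q=\lfloor(2\alpha+1)/4\rfloor .$$
For a class of errors with an endpoint singularity of order $\gamma<3/2$, the rate improves by a power of $n$ for every $s$. We find it exactly for $s\le(2\alpha+1)/4$, and for all $s$ in the case of Laplace measurement errors and uniform regression errors. No improvement is possible if the error density has a square integrable derivative. The upper bounds hold under geometric strong mixing with a bound on the joint laws of pairs. The lower bounds hold for independent data.

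**Keywords** Regression estimation · Errors-in-variables · Minimax rate · Irregular errors · Strong mixing

## 1 Introduction

We observe real pairs $(W_j,Y_j)$, $j=1,\dots,n$, from a strictly stationary sequence with
$$Y_j=m(X_j)+\varepsilon_j,\qquad W_j=X_j+\delta_j. \tag{1}$$
For each $j$, the variables $X_j,\delta_j,\varepsilon_j$ are independent, and $\varepsilon_j$ is bounded. The density $f_X$ of $X_j$ is unknown. The density $f_\delta$ of $\delta_j$ is known, and its Fourier transform $f_\delta^{ft}(t)=\int e^{itx}f_\delta(x)\,dx$ satisfies
$$|f_\delta^{ft}(t)|\gtrsim(1+|t|)^{-\alpha},\qquad |\partial^i f_\delta^{ft}(t)|\lesssim(1+|t|)^{-\alpha-i}\quad(i=0,1,2) \tag{2}$$
for some $\alpha>3/2$. We want to estimate $m$ at one point, which we take to be $0$.

Fan and Truong (1993) obtain the rate $n^{-s/(2s+2\alpha+1)}$ for independent data; see also Meister (2009). Chichignoud et al. (2017) give an adaptive wavelet estimator for normal regression errors. Guo and Liu (2019, Theorem 2) reach the Fan–Truong rate for bounded responses under geometric strong mixing, assuming (2) with $\alpha>2$. Fan and Truong also prove a matching lower bound, but over a class of joint laws in which the law of $\varepsilon$ is not prescribed.

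The most familiar bounded errors, such as uniform, truncated normal and discrete ones, are irregular. When $X_j$ is observed exactly, irregularity is known to help. An error density of order $t^{\gamma-1}$ at distance $t$ from an endpoint gives the rate $n^{-s/(\gamma s+1)}$, which beats local averaging for $\gamma<2$ (Hall and Van Keilegom 2009; Müller and Wefelmeyer 2010; Jirak et al. 2014). These methods use the extreme responses in a small window, and in model (1) one cannot tell which $X_j$ lie in the window. Schennach and Hu (2013) exploit the independence of $\varepsilon$ in (1), but for identification. We know of no published minimax rate over a Hölder class for (1) with a prescribed irregular error, even for $\varepsilon=0$.

From now on the law of $\varepsilon$ is known. Let $\varepsilon_+$ be its right endpoint and $\mu$ the law of $\varepsilon_+-\varepsilon$. A left endpoint is treated by changing the sign of $Y$. Put $\iota_\gamma(t)=t^{\gamma-1}I_{(0,\infty)}(t)/\Gamma(\gamma)$ for $\gamma>0$, and let $\iota_0$ be the unit mass at $0$, so that $\iota_a*\iota_b=\iota_{a+b}$. We say that $\varepsilon$ has *order* $\gamma\in[0,3/2)$ if
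$$\mu=\iota_\gamma*\nu\quad\text{for a locally finite signed measure $\nu$ on $[0,\infty)$ with }\nu(\{0\})\ne0. \tag{3}$$
In that case we write $\tau:=\max\{\gamma,2\gamma-1\}\in[0,2)$.

*Example 1* Every bounded error with an atom at $\varepsilon_+$ has order $0$; take $\nu=\mu$. This includes $\varepsilon=0$.

*Example 2* If $\mu$ has a density of bounded variation with a nonzero limit at $0+$, the order is $1$, and $\nu$ is the derivative of that density. This includes uniform and truncated normal errors.

*Example 3* Let $\mu$ have the density $t^{\gamma-1}a(t)$ on $t>0$, with $a\in C_c^\infty(\mathbb R)$ and $a(0)>0$. For $0<\gamma<3/2$ the order is $\gamma$. Indeed, $\iota_{2-\gamma}*\mu=t_+\tilde a(t)$ with $\tilde a$ smooth and $\tilde a(0)>0$, and $\nu$ is its second derivative. For $\gamma>3/2$ the density lies in the Sobolev space $H^1(\mathbb R)$.

For $s>0$, let $\ell=\lceil s\rceil-1$, $J=[-1,1]$ and
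$$\|g\|_s=\sum_{i\le\ell}\sup_J|g^{(i)}|+\sup_{x\ne y\in J}\frac{|g^{(\ell)}(x)-g^{(\ell)}(y)|}{|x-y|^{s-\ell}} .$$
Fix $L>0$ and $0<C_2<\min\{C_1,1/2\}$, and define
$$\mathcal Q_s=\{(m,f_X):\ \|m\|_s\le L,\ \ |m|\le L\text{ and }f_X\le C_1\text{ on }\mathbb R,\ \ f_X\ge C_2\text{ on }J\}.$$
Let $\mathcal Q_s^0$ be the subclass in which $f_X$ is constant on $J$. Up to the constants and the size of the neighbourhood, the class $\mathcal P_{x,s}$ of Guo and Liu lies between $\mathcal Q_s^0$ and $\mathcal Q_s$.

Let $P_0$ and $P_{0,l}$ be the laws of $(W_0,Y_0)$ and $(W_0,Y_0,W_l,Y_l)$, and let $\alpha_{(W,Y)}(l)$ be the strong mixing coefficients. We assume that, with fixed positive constants and for all $l\ge1$,
$$\alpha_{(W,Y)}(l)\le\mu_0e^{-\mu_1l},\qquad |P_{0,l}-P_0\otimes P_0|\le\mu_2\,(\mathrm{Leb}+P_0\otimes P_0). \tag{4}$$
The second inequality is between measures. It is weaker than condition (25) of Guo and Liu, and i.i.d. data satisfy (4).

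We call $n^{-s/\kappa}$ *attainable* on a class if some estimator $\hat m_n$ satisfies
$$\lim_{c\to\infty}\ \limsup_{n\to\infty}\ \sup P\big[|\hat m_n-m(0)|\ge cn^{-s/\kappa}\big]=0,$$
where the supremum runs over the class and over all sequences satisfying (4). We call it a *lower bound* if, for i.i.d. data and some $c>0$,
$$\liminf_{n\to\infty}\ \inf_{\hat m_n}\ \sup P\big[|\hat m_n-m(0)|\ge cn^{-s/\kappa}\big]\ge1/4 .$$
A rate with both properties is *optimal*. The constants in $\lesssim$, $\gtrsim$ and $\sim$ depend only on the two error laws and on parameters that have been fixed. Throughout, $\zeta\in C_c^\infty(-1,1)$ satisfies $0\le\zeta\le1$ and $\zeta=1$ on $[-1/2,1/2]$.

Section 2 constructs the estimator, and Sect. 3 proves the lower bounds. Section 4 combines them into optimal rates and lists the cases that remain open.

## 2 Convergence rate

The idea is easiest to see for $\varepsilon=0$. Given $Y=v$, the covariate lies in the level set $\{m=v\}$. If this set has few points near $0$, a narrow kernel is not needed to isolate one of them. A wide kernel, multiplied by a polynomial with double zeros at the other points, does the same job and is much cheaper to deconvolve. Such polynomials are familiar from the method of moments for finite mixtures (Wu and Yang 2020). Here the level sets are unknown and their points may collide, so we refine a pilot estimate step by step. Three lemmas prepare this.

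A *probe of size* $(R,D,M)$ is a function
$$\phi(x,v)=\zeta\Big(\frac{x-z}R\Big)\sum_{i=0}^{2\ell}\Big(\frac{x-z}R\Big)^i\psi_i\Big(\frac{v-v_0}D\Big),$$
where $R\le1$, $D+|v_0|\lesssim1$, and each $\psi_i\in C^2(\mathbb R)$ is supported in $[-1,1]$ with $\|\psi_i''\|_\infty\le M$.

**Lemma 1** *Assume (2)–(4). For each probe $\phi$ there is a function $\Phi$, depending only on $\phi$ and the error laws, such that on $\mathcal Q_s$*
$$E\Phi(W,Y)=E\phi(X,m(X)),\qquad \mathrm{Var}\sum_{j=1}^N\Phi(W_j,Y_j)\lesssim NM^2R^{1-2\alpha}D^{-\tau}.$$

*Proof* It suffices to treat one term $a((x-z)/R)\,\psi((v-v_0)/D)$, with $a(x)=x^i\zeta(x)$ and $M=1$. After subtracting $\varepsilon_+$ from $Y$, we have $Y=m(X)-\xi$, where $\xi$ has law $\mu$. The usual deconvolution kernel
$$K(w)=\frac1{2\pi}\int e^{it(w-z)/R}\frac{a^{ft}(-t)}{f_\delta^{ft}(t/R)}\,dt$$
satisfies $EK(x+\delta)=a((x-z)/R)$. By (2), the $r$th derivative of $1/f_\delta^{ft}(t/R)$ is $O(R^{-\alpha}(R+|t|)^{\alpha-r})$ for $r\le2$. Since $\alpha>1$, two integrations by parts, as in Fan and Koo (2002), give
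$$|K(w)|\lesssim R^{-\alpha}(1+|w-z|/R)^{-2}.$$

Next we invert $\mu$. The function $\theta=\iota_{2-\gamma}*\psi''$ vanishes on $(-\infty,-1)$. It equals $\psi$ if $\gamma=0$. In general $|\theta(y)|\lesssim(1+|y|)^{-1-\gamma}$, because for $y>2$ both derivatives can be moved onto $\iota_{2-\gamma}$. With $\theta_D(y)=D^{-\gamma}\theta((y-v_0)/D)$, we have $\iota_\gamma*\theta_D=\psi((\cdot-v_0)/D)$.

Fix a constant $T\ge L+|v_0|+D$ and write $\nu=\nu(\{0\})(\iota_0-\nu')$. Since $\nu'$ has no atom at $0$, we have $\int_{[0,T]}e^{-ct}|\nu'|(dt)<1$ for large $c$. The Neumann series therefore gives a finite signed measure $\rho$ on $[0,T]$ with $\nu*\rho=\iota_0$ on $[0,T]$. Then $\Theta=\rho*\theta_D$ satisfies
$$E\Theta(v-\xi)=(\mu*\Theta)(v)=\psi((v-v_0)/D)\qquad(|v|\le L).$$
By (3), every interval of length $D$ has $\mu$-measure $O(D^{\min\{\gamma,1\}})$. As $\tau=2\gamma-\min\{\gamma,1\}$, it follows that
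$$\|\Theta\|_\infty\lesssim D^{-\gamma},\qquad \|\Theta\|_1+\sup_vE|\Theta(v-\xi)|\lesssim D^{\gamma-\tau}.$$

Put $\Phi(w,y)=K(w)\Theta(y)$. Conditioning on $X$ gives the stated mean. Since the density of $W$ is at most $C_1$,
$$\|\Phi\|_\infty\lesssim b_\infty:=R^{-\alpha}D^{-\gamma},\qquad \|\Phi\|_1+E|\Phi|\lesssim b_1:=R^{1-\alpha}D^{\gamma-\tau}.$$
Thus $E\Phi^2\lesssim b_1b_\infty$. The covariance at lag $l$ is at most $4\alpha_{(W,Y)}(l)\|\Phi\|_\infty^2$ in absolute value (Doukhan 1994), and it is $O(b_1^2)$ by (4). Hence it is $O(e^{-\mu_1l/2}b_1b_\infty)$. Summing over $l$ finishes the proof. □

We shall use the Remez inequality (see Borwein and Erdélyi 1995). For a polynomial $S$ of degree at most $d$ and a set $Z$ of positive measure in an interval $I$, it states that $\sup_I|S|\le(4|I|/|Z|)^d\sup_Z|S|$. The next lemma transfers it to functions with a nearly constant derivative. Related inequalities for smooth functions are given by Yomdin (2014).

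**Lemma 2** *Let $G$ be smooth on a compact interval $B$, with $0<M\le|G^{(j)}|\le2M$. Then there is a polynomial $S$ of degree $2j$ with $S\sim G^2$ on $B$. For every interval $I\subset B$ and every $t>0$,*
$$|I|\sup_I|G|\lesssim\int_I|G|,\qquad \big|\{x\in I:|G(x)|\le t\sup_I|G|\}\big|\lesssim t^{1/j}|I|, \tag{5}$$
*where the second bound is for $j\ge1$. All constants depend only on $j$.*

*Proof* For $j=0$ take $S=M^2$. For $j\ge1$, let $x_1$ minimize $|G|$ on $B$, and write
$$G(x)=G(x_1)+(x-x_1)G_1(x),\qquad G_1(x)=\int_0^1G'(x_1+t(x-x_1))\,dt .$$
Then $M/j\le|G_1^{(j-1)}|\le2M/j$, so by induction $G_1^2\sim S_1$ for a polynomial $S_1$ of degree $2j-2$. Either $G(x_1)=0$ or $G$ has constant sign. In both cases $|G(x)|=|G(x_1)|+|x-x_1||G_1(x)|$. So we can take $S=G(x_1)^2+(x-x_1)^2S_1$. The Remez inequality for $S$ gives (5). □

Fix an integer $k$ with $0\le k<s$, and put $\sigma=\min\{k+1,s\}$, $\eta=\min\{s,1/(4k+4)\}$ and
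$$\kappa_k=2s+\max\big\{(2+\tau)k,\ \ 2\alpha+1-(2-\tau)\min\{k+1,s\}\big\}. \tag{6}$$
The main lemma tests the sign of $m-g$ near a point $z$, for a known function $g$ close to $m$. We write $B_H=[z-H,z+H]$.

**Lemma 3** *Fix $L_1,L_2>0$ and $r_0\in(0,1/4]$, and let $h>0$ be small enough. Let $|z|\le1/4$, and let $g\in C^\infty(J)$ satisfy $\|g\|_s\le L_1$ and $|g''|\le L_1h^{\min\{s,2\}-2}$. Then there is a probe $\phi$, constructed from $g,z,h$, whose size satisfies*
$$M^2R^{1-2\alpha}D^{-\tau}\lesssim h^{-\kappa_k}, \tag{7}$$
*and which has the following property. If $(m,f_X)\in\mathcal Q_s$ and $\Delta=m-g$ satisfies*
$$\pm\Delta\ge h^s\ \text{ on }B_h,\qquad |\Delta(x)|\le L_2h^s(1+|x-z|/h)^\eta\ \text{ on }B_{r_0}, \tag{8}$$
*then $\pm E\phi(X,m(X))\ge1$, with the same sign.*

*Proof* We have $|g^{(k)}(x)-g^{(k)}(z)|\le L_1|x-z|^{\sigma-k}$. Let $\Lambda_i=4^{k+1-i}\Lambda$ and
$$R=\max_{1\le i\le k}\big(|g^{(i)}(z)|/\Lambda_i\big)^{1/(\sigma-i)}\qquad(R=0\text{ if }k=0),$$
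where the constant $\Lambda\ge L_1$ is so large that $R\le r_0$. For $R\le H\le r_0$, Taylor's formula gives
$$|g-g(z)|\lesssim H^\sigma,\qquad |g^{(i)}|\lesssim H^{\sigma-i}\quad(1\le i\le k)\qquad\text{on }B_H. \tag{9}$$
Let $C_0\ge2$ be a large constant, to be chosen in Case 2.

**Case 1: $R\le C_0h$.** By (8) and (9), there is $D\sim h^\sigma$ such that $|m-g(z)|\le D/2$ on $B_h$. Let $g_z$ be the Taylor polynomial of $g$ at $z$ of degree $\ell$. For a small constant $c\le1$, we have $|g-g_z|\le h^s/2$ on $B_{ch}$. The function
$$\phi_0(x,v)=\zeta\Big(\frac{x-z}{ch}\Big)\zeta\Big(\frac{v-g(z)}D\Big)(v-g_z(x))$$
is a probe of size $(ch,D,O(D))$, and $\pm E\phi_0(X,m(X))\gtrsim h^{s+1}$. After normalization, the left side of (7) is of order
$$h^{-2s-2}h^{1-2\alpha}D^{2-\tau}\sim h^{-2s-2\alpha-1+(2-\tau)\sigma}\le h^{-\kappa_k}.$$

**Case 2: $R>C_0h$.** The implicit constants in this case do not depend on $C_0$. Let $j$ attain the maximum defining $R$. On $B_R$,
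$$|g^{(j)}(x)-g^{(j)}(z)|\le\sum_{i=j+1}^{k+1}\Lambda_iR^{\sigma-j}\le\tfrac13\Lambda_jR^{\sigma-j}=\tfrac13|g^{(j)}(z)| .$$
So Lemma 2 applies on $B_R$ to $g-v$ for every $v$, to $g'$, and to $g''$ if $j\ge2$. Since $g'$ has at most $j-1$ zeros there, (5) gives
$$|I|\sup_I|g'|\lesssim|g(I)|\qquad\text{for every interval }I\subset B_R. \tag{10}$$
A difference of order $j$ with step $h/j$ shows that $|g(B_h)|\gtrsim R^{\sigma-j}h^j$.

*The branches.* Remove from $g(B_h)$ the values of $g$ at $z\pm h$, at $z\pm R$, at the zeros of $g'$ in $B_R$ and, if $j\ge2$, at the zeros of $g''$ in $B_R$. At most $2k+4$ values are removed. The rest contains an interval $V=(v_0-3D,v_0+3D)$ with
$$D\sim|g(B_h)|,\qquad D\gtrsim R^{\sigma-k}h^k\ge C_0^{\sigma-k}h^s. \tag{11}$$
The set $g^{-1}(V)\cap B_R$ consists of $p\le j$ open intervals $I_1,\dots,I_p$, and $g$ maps each of them diffeomorphically onto $V$. At least one, say $I_1$, lies in $B_h$. Let $x_i:V\to I_i$ be the inverse maps, and put $V'=[v_0-2D,v_0+2D]$ and $V''=[v_0-D,v_0+D]$. We claim that
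$$|I_1|\sim h,\qquad |x_i'|\sim|I_i|/D\ \text{ and }\ |x_i''|\lesssim|I_i|/D^2\ \text{ on }V'. \tag{12}$$

The first relation follows from (10) on $B_h$, and the lower bound for $|x_i'|$ from (10) on $I_i$. Suppose $j\ge2$. Then $|x_i'|$ is monotone on $V$ with integral $|I_i|$, so $|x_i'|\le|I_i|/D$ on $V'$. Moreover, by (5) and (10),
$$|I_i|\sup_{I_i}|g''|\lesssim\int_{I_i}|g''|\le\sup_{I_i}|g'|\lesssim D/|I_i| .$$
Suppose $j=1$. Then $p=1$, and $|g'|$ varies by a factor of at most $2$, which gives the upper bound for $|x_1'|$. Also $|g''|\lesssim R^{\sigma-1}/h\lesssim D/h^2$, by the hypothesis on $g''$ if $k=1$ and by (9) if $k\ge2$. In both situations, the identity $x_i''=-g''(x_i)\,x_i'^3$ completes the proof of (12).

*The probe.* For $v\in V''$, let $Q_v(x)=(g(x)-v)/\prod_i(x-x_i(v))$, extended by continuity. We have $|Q_v|\sim|Q_{v_0}|$ on $B_R$, by the following three observations.

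- If $x\notin x_i(V')$, then $|x-x_i(v)|\gtrsim|I_i|$ for all $v\in V''$. Hence $|x-x_i(v)|\sim|x-x_i(v_0)|$.
- If $x\in x_i(V')$, then $|g(x)-v|/|x-x_i(v)|\sim D/|I_i|$ by (12).
- If $x$ lies in none of the sets $x_i(V')$, then $g(x)\notin V'$. Hence $|g(x)-v|\sim|g(x)-v_0|$.

Take $S\sim(g-v_0)^2$ from Lemma 2. It has double zeros at the points $x_i(v_0)$, so $S^*=S/\prod_i(x-x_i(v_0))^2$ is a polynomial, and $S^*\sim Q_{v_0}^2$. Define
$$\Pi_v(x)=S^*(x)\,(x-x_1(v))\prod_{i=2}^p(x-x_i(v))^2 .$$
This polynomial has degree $2j-1$, and
$$(x-x_1(v))\,\Pi_v(x)\sim(g(x)-v)^2\qquad(x\in B_R,\ v\in V''). \tag{13}$$

By (9), $|S^*|\lesssim R^{2\sigma-2p}$ at the points of $B_R$ whose distance from every $x_i(v_0)$ is at least $R/(2p)$. These points have measure at least $R$, so the Remez inequality extends the bound to $B_R$. With (12) and $|I_i|\le2R$, we get $|\partial_v^r\Pi_v|\lesssim R^{2\sigma-1}D^{-r}$ on $B_R\times V''$ for $r\le2$. The coefficients of $\Pi_v$ in powers of $(x-z)/R$ obey the same bounds. Therefore
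$$\phi_0(x,v)=-\operatorname{sign}(x_1')\,\zeta\Big(\frac{x-z}R\Big)\zeta\Big(\frac{v-v_0}D\Big)\Pi_v(x)$$
is a probe of size $(R,D,O(R^{2\sigma-1}))$.

*Its mean.* Only the set $Z=\{x\in B_R:m(x)\in V''\}$ contributes to $E\phi_0(X,m(X))$. By (8) and (11), we can take $C_0$ so large that $|\Delta|\le D/4$ on $B_h$.

For $x\in Z\cap I_1$ we then have $g(x)\in V'$, and $x-x_1(m(x))=-x_1'(\tilde v)\Delta(x)$ for some $\tilde v\in V'$. By (12) and (13), $\pm\phi_0(x,m(x))\ge0$ there. On the set $\{x\in I_1:|g(x)-v_0|\le D/4\}$, which has measure $\gtrsim h$, both cutoffs equal $1$ and $\pm\phi_0(x,m(x))\gtrsim|\Delta(x)|D/h$. So $I_1$ contributes $\gtrsim h^sD$ to $\pm E\phi_0$.

For $x\in Z\setminus I_1$ we have $|x-x_1(m(x))|\gtrsim h+|x-z|$, and hence
$$|\phi_0(x,m(x))|\lesssim\Delta(x)^2/(h+|x-z|).$$
Let $h\le H\le R$. On $Z\cap B_H$, (8) and (11) give $|g-v_0|\lesssim D(H/h)^\eta$. On the other hand, (10) gives
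$$\sup_{B_H}|g-v_0|\gtrsim H\sup_{B_h}|g'|\gtrsim DH/h .$$
So (5) yields $|Z\cap B_H|\lesssim H(h/H)^{(1-\eta)/k}$. Summing over $H=R,R/2,\dots$ with $H\ge h$, we find that $Z\setminus I_1$ contributes at most a constant times
$$h^{2s}\sum_H(H/h)^{2\eta-(1-\eta)/k}\lesssim h^{2s}$$
in absolute value. By (11), $\pm E\phi_0\gtrsim h^sD$ once $C_0$ is large enough.

After normalization, the left side of (7) is at most a constant times
$$h^{-2s}R^{4\sigma-2\alpha-1}D^{-2-\tau}\lesssim h^{-2s}R^{4\sigma-2\alpha-1}(R^{\sigma-k}h^k)^{-2-\tau}.$$
This is monotone in $R\in[h,1]$. Its values at $R=1$ and $R=h$ are $h^{-2s-(2+\tau)k}$ and $h^{-2s-2\alpha-1+(2-\tau)\sigma}$. This proves (7). □

**Theorem 1** *Assume (2)–(4). For every integer $0\le k<s$, the rate $n^{-s/\kappa_k}$ is attainable on $\mathcal Q_s$.*

*Proof* Write $\kappa=\kappa_k$, and note that $\kappa\ge2s$ and $\kappa\ge2\alpha+1>4$. We take $n$ large throughout. Let $\mathcal H=\{g:\|g\|_s\le L\}$. Two standard facts are needed.

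(H1) For $g_0\in\mathcal H$ and $h\le1$, there is $g\in C^\infty(J)$ with $\|g\|_s\lesssim1$, $|g-g_0|\lesssim h^s$ and $|g''|\lesssim h^{\min\{s,2\}-2}$. To obtain it, extend $g_0$ and convolve with a smooth kernel of order $\ell$ and bandwidth $h$.

(H2) If $\|\Delta\|_s\lesssim1$ and $|\Delta|\lesssim H^s$ on $B_H\subset J$, then $|\Delta(x)-\Delta(z)|\lesssim H^s(|x-z|/H)^{\min\{s,1\}}$ on $B_H$. Indeed, the Taylor polynomial of $\Delta$ at $z$ is $O(H^s)$ on $B_H$, and so are its coefficients in powers of $(x-z)/H$.

*The accuracy profile.* For $u=0,1,\dots$, put $H_u=2^{u/s}n^{-1/\kappa}$ and $A_u=H_u^s$. Let $b\in(0,1/\kappa)$ be a small constant, and let $\bar u=O(\log n)$ be the first index with $H_{\bar u}\ge n^{-b}$. With $\beta=\eta/2$ and $r_0=\beta b/8$, define
$$\Omega(x)=A_0(1+|x|/H_0)^\beta n^{4|x|},\qquad J_u=\{x:\Omega(x)\le2A_u\}\quad(u<\bar u).$$
Each $J_u$ is an interval centred at $0$. It lies in $[-1/4,1/4]$ and has length $O(2^{u/\beta}H_0)$. We claim that
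$$\Omega(x)\lesssim A_u(1+|x-z|/H_u)^\eta\qquad(z\in J_u,\ |x-z|\le r_0). \tag{14}$$
With $r=|x-z|$, we have
$$\Omega(x)\le n^{4r}\big[\Omega(z)+A_0n^{4|z|}(r/H_0)^\beta\big].$$
If $|z|\ge H_u$, the last term is at most $\Omega(z)(r/H_u)^\beta$. If $|z|<H_u$, it is at most $2A_u(r/H_u)^\beta$, because $n^{4H_u}\le2$ and $\beta\le s$. Finally, $n^{4r}\le(1+r/H_u)^\beta$ holds at $r=0$ and $r=r_0$, hence on $[0,r_0]$ by concavity of the logarithm. This proves (14).

*The estimator.* We construct sets $\mathcal H=\mathcal M_{\bar u+1}\supset\mathcal M_{\bar u}\supset\dots\supset\mathcal M_0$ such that, whatever the data,
$$|g_1-g_2|\le\max\{A_u,\Omega\}\ \text{ on }[-1/2,1/2]\qquad(g_1,g_2\in\mathcal M_u,\ u\le\bar u). \tag{15}$$
If a set is empty, we stop. The estimator is the value at $0$ of a member of the last nonempty set. All choices are fixed in advance for each of the finitely many possible outcomes, so the estimator is measurable.

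Fix an integer $K\ge1+1/\beta$. Stage $u$ uses its own $2K+1$ blocks of consecutive observations. Each has length $N_u=\lfloor n/(4(2K+1)(u+1)^2)\rfloor$ and is followed by an unused gap of the same length. The total length is at most $n$.

At stage $u$, write $A=A_u$. We choose a function $g$, a width $h$, finitely many pairs $(z,t)$, and a probe for each pair. For each probe we sum the function $\Phi$ of Lemma 1 over each block, and take the majority of the $2K+1$ signs. This is the median-of-means device (Nemirovsky and Yudin 1983). A function $\tilde m\in\mathcal M_{u+1}$ is kept in $\mathcal M_u$ if, for every pair,
$$\tilde m(z)\ge g(z)+t-A/8\ \text{ when the vote is }+,\qquad \tilde m(z)\le g(z)+t+A/8\ \text{ when it is }-. \tag{16}$$
The values $t$ will run over the multiples of $A/8$ in an interval that contains all values $\tilde m(z)-g(z)$. So two members of $\mathcal M_u$ differ by at most $A/2$ at each $z$. The true $m$ can violate (16) only if $|m(z)-g(z)-t|>A/8$ and the vote has the wrong sign.

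At stage $\bar u$, take $g=0$ and $h\sim A^{1/\min\{s,1\}}$, so small that members of $\mathcal H$ vary by at most $A/16$ over a distance $h$. Use $z\in h\mathbb Z\cap[-1/2,1/2]$, $|t|\le L$, and the probes $\zeta((x-z)/h)\,\zeta(v/(2L))\,(v-t)$. Then (15) holds. If $|m(z)-t|>A/8$, the mean of the probe has the right sign and absolute value $\gtrsim Ah$. By Lemma 1 and Chebyshev's inequality, a block gives the wrong sign with probability $O(A^{-2}h^{-1-2\alpha}/N_{\bar u})$. We choose $b$ so small that $A^{-2}h^{-1-2\alpha}$ and the number of pairs are both $O(n^{1/4})$. Then $P(m\notin\mathcal M_{\bar u})\to0$ uniformly.

At a stage $u<\bar u$, take $h=c_0H_u$ with a small constant $c_0$. Pick $g_0\in\mathcal M_{u+1}$ and smooth it by (H1), so that $|g-g_0|\le A$. Use $z\in h\mathbb Z\cap J_u$, $|t|\le4A$, and the probes of Lemma 3 for the functions $g+t$. By (14), and (15) at stage $u+1$, every $\tilde m\in\mathcal M_{u+1}$ satisfies $|\tilde m(z)-g(z)|\le3A$ and
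$$|\tilde m(x)-g(x)|\lesssim A(1+|x-z|/H_u)^\eta\qquad\text{on }B_{r_0}.$$
By (H2), we can fix $c_0$, with $c_0^s\le1/16$, so that $\tilde m-g$ differs from its value at $z$ by at most $A/16$ on $B_h$. This gives (15) on $J_u$. Outside $J_u$ we have $\Omega>A_{u+1}$, and (15) is inherited from stage $u+1$. The same bounds show that $\Delta=m-g-t$ satisfies (8) whenever $m\in\mathcal M_{u+1}$ and $|\Delta(z)|>A/8$.

*The error probability.* Suppose first that the blocks are independent of each other, and condition on the earlier stages with $m\in\mathcal M_{u+1}$. For a pair with $|\Delta(z)|>A/8$, Lemmas 1 and 3 show that a block gives the wrong sign with probability
$$O(h^{-\kappa}/N_u)=O\big((u+1)^22^{-u\kappa/s}\big)=O(2^{-u}).$$
So the vote is wrong with probability $O(2^{-uK})$. There are $O(2^{u/\beta})$ pairs, so $m$ is lost at stage $u$ with probability $O(2^{-u})$. Hence
$$P(m\notin\mathcal M_u)\lesssim2^{-u}+o(1). \tag{17}$$

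Now remove the independence. Each stage has $O(n^{1/4})$ pairs, because $\kappa>4$. So the list of all block signs takes at most $\exp(O(n^{1/4}\log n))$ values. A prescribed value of the list determines all the probes. The event that it occurs is therefore an intersection of $O(\log n)$ events, one for each block. The gaps have length $\gtrsim n/\log^2n$. By (4), the probability of the intersection differs from the product of the probabilities by $O(e^{-cn/\log^2n}\log n)$. The sum of these errors over all lists tends to $0$, so (17) remains true.

If $m\in\mathcal M_u$, then (15) gives $|\hat m_n-m(0)|\le A_u=2^un^{-s/\kappa}$. Together with (17), this proves the theorem. □

*Remark 1* Already $\kappa_0=2s+2\alpha+1-(2-\tau)\min\{s,1\}$ is smaller than $2s+2\alpha+1$. So for every error of order $\gamma<3/2$ and every $s$, the rate of Guo and Liu improves by a power of $n$, with no smoothness of $f_X$. The estimator uses $s$, the constants of the class and both error laws. It is not meant as a practical algorithm.

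## 3 Lower bounds

In this section the data are i.i.d. Besides errors of order $\gamma<3/2$, we allow bounded errors with a density in $H^1(\mathbb R)$, and for these we put $\tau=2$. We compare two hypotheses. As in Fan (1991), a heavy-tailed design reduces their $\chi^2$ distance to the norm
$$\|F\|_*^2=\int(1+w^2)F(w)^2\,dw=\frac1{2\pi}\big(\|F^{ft}\|_2^2+\|(F^{ft})'\|_2^2\big).$$
For a signed measure $\lambda$, let $\lambda^h$ be its image under $t\mapsto ht$.

**Lemma 4** *Let $\lambda$ be supported in a fixed compact interval, with $|\int\psi\,d\lambda|\lesssim\vartheta\|\psi\|_{C^1}$ for functions $\psi$ on that interval. Suppose that its moments of order less than $N$ vanish, where $N\ge1$. Under (2), for $h\le1/2$,*
$$h^2\|\lambda^h*f_\delta\|_*^2\lesssim\vartheta^2h^{\min\{2N+2,\,2\alpha+1\}},$$
*with an additional factor $\log(1/h)$ if $2N+2=2\alpha+1$.*

*Proof* For $|\omega|\le1$, the power series gives $|\lambda^{ft}(\omega)|\lesssim\vartheta|\omega|^N$ and $|(\lambda^{ft})'(\omega)|\lesssim\vartheta|\omega|^{N-1}$. For $|\omega|>1$, both are $O(\vartheta|\omega|)$. By (2),
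$$\|\lambda^h*f_\delta\|_*^2\lesssim\vartheta^2h^{2N}\int_0^{1/h}(1+\omega)^{2N-2\alpha}d\omega+\vartheta^2h^2\int_{1/h}^\infty\omega^{2-2\alpha}d\omega .$$
The last integral converges because $\alpha>3/2$, and the claim follows. □

Both hypotheses share a background that hides the responses coming from near $0$. Fix $f_0\in(C_2,\min\{C_1,1/2\})$ and a density $f^*\le C_1$ with $f^*=f_0$ on $J$ and $f^*(x)\gtrsim(1+x^2)^{-1}$. By (2), $f_\delta$ is continuous. So it is bounded away from zero on some interval of length $8p_0$, where $p_0\le1$. Let $a\in C_c^\infty(0,1)$ be affine on an interval that it maps onto $[-1,1]$. For a small constant $c_1$ and $0<D\le c_1/2$, put
$$m^*(x)=\sum_{l\in\mathbb Z}\big[c_1a(x/p_0-4l-1)+D\,a(x/p_0-4l-2)\big].$$
This function has period $4p_0$ and vanishes on $[-p_0,p_0]$.

Let $U_r$ be the uniform density on $[-r,r]$, and let $P_\varepsilon$ be the law of $\varepsilon$. For every $w$, the function $f_\delta(w-\cdot)$ is bounded below on an interval of two periods at bounded distance from $w$. Hence, whenever $(m,f_X)=(m^*,f^*)$ outside $[-p_0,p_0]$, the law of $(W,Y)$ satisfies
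$$P_0(dw,dy)\gtrsim(1+w^2)^{-1}\varrho(y)\,dw\,dy,\qquad \varrho:=(U_D+U_{c_1})*P_\varepsilon. \tag{18}$$

Near $0$, we describe the hypotheses through their level sets. Let $G$ be a fixed smooth function. Let $t_i:[-u_0,u_0]\to\mathbb R$, with $u_0\le1$, be finitely many smooth inverse branches of $G$ with disjoint ranges. Let $t_i^\pm$ and $\pi_i^\pm$ be smooth functions with the following properties, for a small $\vartheta$:

- they coincide with $t_i$ and $|t_i'|$ near the endpoints of $[-u_0,u_0]$;
- they are within $O(\vartheta)$ of $t_i$ and $|t_i'|$ in $C^{\ell+1}$;
- $\int\sum_i\pi_i^\pm\,du=\int\sum_i|t_i'|\,du$.

Let $G^\pm$ be the inverse of $t_i^\pm$ on the range of $t_i$, and let $G^\pm=G$ elsewhere. For a bounded shift $t^*$ and small $h$, define
$$m^\pm(x)=m^*(x)+\zeta(x/p_0)\,D\,G^\pm(x/h+t^*).$$
Put $f^\pm(x)=f_0\pi_i^\pm(u)/|(t_i^\pm)'(u)|$ at $x=h(t_i^\pm(u)-t^*)$, and $f^\pm=f^*$ elsewhere. Then $f^\pm$ are densities within $O(\vartheta)$ of $f^*$. Replacing $G$ by $G^\pm$ changes the regression function by $O(D\vartheta h^{-s})$ in the norm $\|\cdot\|_s$.

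With $\langle t\rangle$ denoting the unit mass at $t-t^*$, put
$$\lambda_u=\sum_i\big[\pi_i^+(u)\langle t_i^+(u)\rangle-\pi_i^-(u)\langle t_i^-(u)\rangle\big],\qquad\bar\lambda=\int\lambda_u\,du,$$
where $\lambda_u=0$ for $|u|>u_0$. These measures satisfy the first assumption of Lemma 4. Let $P^\pm$ be the law of $(W,Y)$ under $(m^\pm,f^\pm)$.

**Lemma 5** *With $M=h\sup_u\|\lambda_u^h*f_\delta\|_*$ and $\bar M=h\|\bar\lambda^h*f_\delta\|_*$,*
$$\chi^2(P^+,P^-)\lesssim\bar M^2+D^\tau M^2 .$$

*Proof* The difference of the two laws of $(W,m(X))$ has the density
$$F_v(w)=f_0hD^{-1}(\lambda^h_{v/D}*f_\delta)(w).$$
Put $\bar F=\int F_v\,dv$ and $F_v^0=F_v-U_D(v)\bar F$. Then $\|\bar F\|_*=f_0\bar M$, $\int F^0_v\,dv=0$ and $\|F_v^0\|_*\lesssim MU_D(v)$. Let $\Xi(y)=\|(F^0*P_\varepsilon)_y\|_*$, with the convolution taken in $v$. By (18),
$$\chi^2(P^+,P^-)\lesssim\bar M^2+\int\Xi^2/\varrho,\qquad\text{and}\qquad \Xi\lesssim M\varrho .$$
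This settles $\gamma=0$. In the other cases $\varepsilon$ has a density $f_\varepsilon$, and $\int F_v^0\,dv=0$ gives
$$\Xi(y)\lesssim M\int U_D(v)\,|f_\varepsilon(y-v)-f_\varepsilon(y)|\,dv. \tag{19}$$

If $0<\gamma\le1$, then $\|f_\varepsilon(\cdot-v)-f_\varepsilon\|_1\lesssim|v|^\gamma$ by (3), because $\iota_\gamma$ has this property on bounded intervals. Hence $\int\Xi^2/\varrho\lesssim M\int\Xi\lesssim M^2D^\gamma$.

If $1<\gamma<3/2$, the same reasoning gives $\|f_\varepsilon(\cdot-v)-f_\varepsilon\|_2^2\lesssim|v|^{2\gamma-1}=|v|^\tau$. This bound also holds, with $\tau=2$, if $f_\varepsilon\in H^1$. The function $\Xi$ vanishes at distance more than $c_1/2$ from the support of $\varepsilon$. Within that distance, $\varrho\ge U_{c_1}*P_\varepsilon\gtrsim1$ by compactness. So (19) and Minkowski's inequality give $\int\Xi^2/\varrho\lesssim M^2D^\tau$. □

**Theorem 2** *Assume (2). Let $\varepsilon$ be bounded, and either of order $\gamma<3/2$ or with a density in $H^1(\mathbb R)$.*

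*(a) The rate $n^{-s/(\tau s+2\alpha+1)}$ is a lower bound on $\mathcal Q^0_s$.*

*(b) For every integer $1\le k<s$, the rate $n^{-s/\underline\kappa_k}$ with*
$$\underline\kappa_k=2(s-k)+\min\{(4+\tau)k,\ 2\alpha+1\}$$
*is a lower bound on $\mathcal Q_s$, unless $\tau=0$ and $4k=2\alpha+1$. In that case it holds with $n\log n$ in place of $n$.*

*Proof* For an exponent $\kappa$, it suffices to find, for all small $h$, two members of the class with
$$|m^+(0)-m^-(0)|\gtrsim h^s,\qquad\chi^2(P^+,P^-)\lesssim h^\kappa .$$
Indeed, for $h=cn^{-1/\kappa}$ with $c$ small, the laws of the two samples are then within $1/2$ in total variation. So every test between them errs with probability at least $1/4$ under one of them.

(a) Fix an integer $N>\alpha$. Take $G\in C_c^\infty(\mathbb R)$ with $G(t)=t-i$ for $|t-i|\le1/4$ and $0\le i<2^N$. Let $u_0=1/4$, $t^*=0$ and $D=c_1h^s$, and let $\vartheta$ be a small constant. We use Prouhet's signs: $e_i=1$ if $i$ has an even number of binary digits equal to one, and $e_i=-1$ otherwise. Put
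$$t_i^\pm(u)=i+u\pm e_i\vartheta\zeta(8u),\qquad\pi_i^\pm=(t_i^\pm)' .$$
Then $f^\pm=f^*$ and $\bar\lambda=0$. For small $c_1$, both hypotheses belong to $\mathcal Q_s^0$. Also $|m^+(0)-m^-(0)|=2\vartheta D\sim h^s$.

The measure $\lambda_u$ is a sum of translates of one measure by $i$, with signs $e_i$. Since $\sum_ie_iy^i=\prod_{r<N}(1-y^{2^r})$ has a zero of order $N$ at $y=1$, the moments of $\lambda_u$ of order less than $N$ vanish. Lemmas 4 and 5 give $\chi^2\lesssim h^{\tau s+2\alpha+1}$.

(b) Take $G(t)=\prod_{i=0}^{k-1}(t-i)$, $D=c_1h^k$ and $\vartheta=h^{s-k}$. For small $u_0$, let $t_i$ be the branch with $t_i(0)=i$. The polynomial $DG(x/h+t^*)=c_1\prod_i(x+(t^*-i)h)$ has coefficients $O(c_1)$, and $D\vartheta h^{-s}=c_1$. So the hypotheses will belong to $\mathcal Q_s$ when $c_1$ and $h$ are small.

Consider the map that sends $k$ nodes and $k$ weights to the moments of order $0,\dots,2k-1$ of the corresponding discrete measure. At distinct nodes and positive weights its Jacobian is a confluent Vandermonde matrix times an invertible diagonal matrix, so it is a local diffeomorphism. Hence there are smooth nodes $T_i(u,y)$ and weights $w_i(u,y)$, for $|u|\le u_0$ and small $|y|$, with the following properties. They equal $t_i(u)$ and $|t_i'(u)|$ at $y=0$. Their moments of order at most $2k-2$ do not depend on $y$, and the moment of order $2k-1$ increases by $y$. This curve is the Prony curve of Akinshin et al. (2017). Matching $2k-2$ moments is also the basis of the lower bounds for finite mixtures of Heinrich and Kahn (2018) and Wu and Yang (2020).

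Integrate the monic polynomial $(t-t_0(u))\prod_{i\ge1}(t-t_i(u))^2$ against this measure, and differentiate at $y=0$. This gives
$$\partial_yT_0(u,0)\,|t_0'(u)|\prod_{i\ge1}(t_0(u)-t_i(u))^2=1. \tag{20}$$

Fix an integer $N'>\alpha$ and a subspace of $C_c^\infty(-u_0,u_0)$ of dimension $N'+1$. For $\psi$ in this subspace with $\|\psi\|_\infty=1$, put
$$t_i^\pm(u)=T_i(u,\pm\vartheta\psi(u)),\qquad\pi_i^\pm(u)=w_i(u,\pm\vartheta\psi(u)).$$
These functions have the three required properties, uniformly in $\psi$. The moments of $\lambda_u$ of order less than $2k-1$ vanish. For $t^*=0$, the first $N'$ moments of $\bar\lambda$ are odd continuous functions of $\psi$. By the Borsuk–Ulam theorem, they all vanish for some $\psi$, and they then vanish for every shift $t^*$.

Choose $u^*$ with $|\psi(u^*)|=1$, and set $t^*=t_0^+(u^*)$. By (20), $|t_0^+(u^*)-t_0^-(u^*)|\sim\vartheta$. Therefore
$$|m^+(0)-m^-(0)|=D\,|G^+(t^*)-G^-(t^*)|\sim D\vartheta\sim h^s .$$
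Lemmas 4 and 5 give
$$\chi^2(P^+,P^-)\lesssim h^{2(s-k)}\big[h^{2\alpha+1}+h^{\tau k+\min\{4k,\,2\alpha+1\}}\big],$$
where the second term carries a factor $\log(1/h)$ if $4k=2\alpha+1$. Outside the exceptional case this is $O(h^{\underline\kappa_k})$. In the exceptional case, take $h=c(n\log n)^{-1/\underline\kappa_k}$. □

*Remark 2* Adding independent errors to the responses cannot increase the distance between two hypotheses. So the bounds with $\tau=0$, obtained from $\varepsilon=0$, hold for every law of $\varepsilon$. They limit what any assumption on that law can achieve.

*Remark 3* For $f_\varepsilon\in H^1(\mathbb R)$, part (a) shows that the univariate rate of Guo and Liu cannot be improved, even if the law of $\varepsilon$ and the design density are known. In Example 3 the rate therefore improves for $\gamma<3/2$ and does not improve for $\gamma>3/2$. Without measurement error the threshold is $\gamma=2$. The difference comes from the term $U_{c_1}$ in (18): responses from other parts of the curve fill the region where the density of $\varepsilon$ is small.

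## 4 Optimal rates

We now match the bounds of the last two sections.

**Theorem 3** *Assume (2)–(4), so that $\varepsilon$ has a known bounded law of order $\gamma<3/2$. The rate $n^{-s/\kappa}$ is optimal on $\mathcal Q_s$ in each of the following cases.*

*(a) $s\le(2\alpha+1)/4$, with $\kappa=\tau s+2\alpha+1$.*

*(b) $\gamma=0$, $s>0$ is arbitrary and $(2\alpha+1)/4$ is not an integer, with*
$$\kappa=\max\{2\alpha+1,\ 2s+2q,\ 2s+2\alpha-1-2q\},\qquad q=\lfloor(2\alpha+1)/4\rfloor .$$

*(c) $\gamma=1$, $\alpha=2$ and $s>0$ is arbitrary, with $\kappa=\max\{s+5,\ 2s+3\}$.*

*Whenever $\kappa=\tau s+2\alpha+1$ in these cases, the rate is also optimal on every class between $\mathcal Q_s^0$ and $\mathcal Q_s$.*

*Proof* (a) We have $2s+(2+\tau)\ell\le(4+\tau)s\le\tau s+2\alpha+1$. Hence $\kappa_\ell=\tau s+2\alpha+1$, which matches Theorem 2(a).

(b) If $s\le q$, the maximum equals $2\alpha+1$, and (a) applies. If $s>q$, then (6) gives $\kappa_q=\kappa$. The exponent $2\alpha+1$ is a lower bound by Theorem 2(a), and $2s+2q=\underline\kappa_q$. The third exponent equals $\underline\kappa_{q+1}$ if $s>q+1$, and is at most $2\alpha+1$ otherwise.

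(c) For $s\le1$ use (a). For $s>1$ we have $\kappa_1=\max\{s+5,2s+3\}$. Theorem 2(a) gives the exponent $s+5$, and $\underline\kappa_1=2s+3$.

The last assertion holds because Theorem 2(a) is proved on $\mathcal Q^0_s$. □

*Remark 4* For Laplace measurement errors, $\alpha=2$ and the classical exponent is $2s+5$. The optimal exponent is $\max\{s+5,2s+3\}$ for uniform or truncated normal regression errors, and $\max\{5,2s+2\}$ for exact responses.

*Remark 5* In (b), for $s\ge q+1$, the excess $\kappa-2s$ follows a staircase in $\alpha$. It equals $2q$ for $2q-\frac12<\alpha\le2q+\frac12$, and then rises with slope $2$ to the next step. It is always between $\alpha-\frac12$ and $\alpha+\frac12$, compared with the classical $2\alpha+1$. So exact responses roughly halve the cost of the measurement error. The hardest functions are then close to polynomials with $q$ or $q+1$ nearly coincident zeros.

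Several cases remain open. If $\gamma=0$ and $(2\alpha+1)/4$ is an integer smaller than $s$, our bounds give the exponent in (b) but differ by a power of $\log n$. For $\gamma>0$ and large $s$, Theorems 1 and 2 do not match in general. The hypotheses in Theorem 2(b) use design densities that need not stay in an $s$-Hölder ball, so for large $s$ the rate on the smaller class of Guo and Liu may be faster still. Finally, we have treated only one covariate.
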